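\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Secret Key Generation Thresholds in Large Networks with Few Samples per Link}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study pair-wise independent networks in which the number of samples
per link is fixed, the network is large, and the public discussion is
arbitrarily interactive. Three problems are treated. 1) On a $d$-ary
tree whose leaves belong to one central terminal, with one binary
symmetric sample of correlation $\rho$ per link, the root and the
central terminal keep a non-vanishing advantage over the eavesdropper
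if and only if $d\rho>1$. If the central terminal is silent, the
threshold is the Kesten--Stigum value $d\rho^2=1$. 2) Let the network
consist of cells of at most $N$ terminals, each linked to boundedly
many other cells. If the information density of every link is
sub-Gaussian with variance parameter below a small multiple of $1/N$,
the advantage of every protocol decays exponentially with distance.
3) On a square grid of fully linked cells with $n$ binary symmetric
samples per link, once $n\rho^2N$ exceeds a constant, there is a
perfectly secret group key of order $n\rho^2N$ bits that each terminal
recovers with high probability. For this grid, the threshold is thus
determined up to a constant factor. It lies a factor of order $N$ below
what link-by-link key generation requires.
\end{abstract}

\section{Introduction}

Maurer \cite{Mau93} and Ahlswede and Csisz\'ar \cite{AhlCsi93} showed
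how two terminals can turn correlated observations into a secret key by
public discussion. Csisz\'ar and Narayan \cite{CsiNar04} found the
capacity for any number of terminals. Ye and Reznik \cite{YeRez07}
introduced the pair-wise independent network as a model of reciprocal
wireless channels. Their protocols first distill a key on every link
and then combine these keys by one-time pads. They proved this optimal
for two terminals assisted by the others. With an optimal packing of
spanning trees, it is also optimal for the whole group \cite{Nit10}.

These results fix the network and let the number $n$ of samples per
link grow. A slowly varying channel, however, supplies few samples, and
a link that carries much less than a bit cannot produce a reliable key.
A large network of such links may still hold a great deal of
information. We ask how weak the links can be, with $n$ fixed, before
secrecy ceases to propagate over long distances under every protocol.

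Leverrier and Garc\'ia-Patr\'on \cite{LevGar11}, following work on
entanglement percolation \cite{Aci07}, studied networks with one biased
but noiseless bit per link and improved on link-by-link conversion. For
noisy links, the closest results concern broadcasting on trees
\cite{KesSti66}, \cite{EKPS00}, synchronization on grids \cite{AMMSS18},
and the information percolation bounds \cite{PolWu18}, \cite{AbbBoi18}.
Those bounds treat a link of correlation $\rho$ as an edge that is open
with probability $\rho^2$. They assume a fixed observation scheme, and
so do not cover terminals that adapt to the discussion.

Our contribution has three parts.

First, adaptation changes the threshold. On a $d$-ary tree whose leaves
belong to a central terminal, the exact threshold is $d\rho=1$, rather
than the value $d\rho^2=1$ given by information percolation (Theorem
\ref{thm:tree}). In the protocol, terminals announce integer
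differences of bits in place of XORs, which makes weak correlations
along different paths add coherently.

Second, no such gain is possible in dense networks with a bounded cell
structure, such as planar networks with a fixed radio range. With $N$
terminals per cell and one binary symmetric sample per link, every
protocol fails at long distance when $\rho^2N$ is below a constant.
Theorem \ref{thm:conv} proves this for all links with sub-Gaussian
information density. A bound that holds for each transcript separately
could only reach $\rho$ of order $1/N$, since rare transcripts induce a
ferromagnet. We show that no protocol can make such transcripts likely.

Third, this converse has the right order on a grid of fully linked
cells. Above a constant value of $n\rho^2N$, a group key whose length
has the order of the capacity bound of \cite{YeRez07} can be generated,
even if no single link can produce a key (Theorem \ref{thm:grid}). The
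constants in the second and third results do not match.

\section{Preliminaries}

Let $V$ be a finite set of terminals. Terminal $v$ holds a
finite-valued variable $X_v$, which comprises its observations and its
private randomness. A \emph{protocol} consists of finitely many public
messages. Each is a function of the sender's variable and of the earlier
messages, which also determine the sender. The eavesdropper sees the
transcript $F$. By induction on the messages, for every $f$ there are
functions $\chi_v^f$ with values in $\{0,1\}$ such that
\begin{equation}
\mathbf 1\{F=f\}=\prod_{v\in V}\chi_v^f(X_v). \label{rect}
\end{equation}

Let terminals $s$ and $t$ compute bits $K_s,K_t\in\{\pm1\}$ from their
own variables and $F$. Their \emph{advantage} is
\[
\Adv(s,t)=\sup\Big\{\E[K_sK_t]-\E\big|\E[K_s|F]\big|\Big\},
\]
where the supremum is over all protocols and outputs. The expression in
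braces is twice the amount by which $t$ is more likely than the
eavesdropper to guess $K_s$. It equals $1$ for a perfect secret bit.
Clearly,
\begin{equation}
\Adv(s,t)\le\sup\E\Cov(K_s,K_t|F). \label{cov}
\end{equation}

For $0<\rho<1$, a \emph{$\rho$-pair} is a pair $(Y,Y')$ of uniform
signs with $\E[YY']=\rho$. We write $\beta=\artanh\rho$. A pair is a
\emph{secret} $\rho$-pair if it has this law given the transcript.

A terminal can \emph{pass} a bit $z$ over an unused secret $\rho$-pair
by announcing $zY$. The other terminal multiplies by $Y'$ and obtains
$zYY'$. The announcement is uniform and independent of $z$, of the
noise $YY'$ and of all other data. The pair thus provides one private
use of a binary symmetric channel.

\section{A network with few samples per link}

The terminals are the vertices of a graph, whose edges we call links.
On the link $uv$, terminal $u$ observes $Y_{uv}$ and terminal $v$
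observes $Y_{vu}$. These pairs are independent across links, and each
has full support on a product of finite alphabets. Define the
information density
\[
\iota_{uv}(y,y')=\ln\frac{P_{Y_{uv}Y_{vu}}(y,y')}
{P_{Y_{uv}}(y)P_{Y_{vu}}(y')}.
\]
We also regard $\iota_{uv}$ as a function of $(X_u,X_v)$.

A link is \emph{$\eta$-weak} if, under the product of its two marginals,
\begin{equation}
\E e^{\lambda(\iota-\E\iota)}\le e^{\lambda^2\eta/2}
\quad\text{for all }\lambda\in\mathbb R. \label{weak}
\end{equation}
Since $\E e^{\iota}=1$ under that law, (\ref{weak}) gives
$-\eta/2\le\E\iota\le0$. A link made of $n$ independent $\rho$-pairs is
$n\beta^2$-weak. By Hoeffding's lemma, $n$ independent samples of any
source with $|\iota|\le b$ form an $nb^2$-weak link.

The following lemma turns an arbitrary protocol into an Ising model.
Embedding spins in two copies of a system is a familiar device in
statistical physics (cf.\ \cite{RMC98}). Let $X$ and $\tilde X$ be
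conditionally independent copies of $(X_v)_{v\in V}$ given $F$, and let
$\pi$ be the law of $(F,X,\tilde X)$. For a link $uv$, set
\begin{multline}
J_{uv}=\tfrac12\big[\iota_{uv}(X_u,X_v)+\iota_{uv}(\tilde X_u,\tilde X_v)\\
-\iota_{uv}(X_u,\tilde X_v)-\iota_{uv}(\tilde X_u,X_v)\big], \label{J}
\end{multline}
and set all other entries of the symmetric matrix $J$ to zero. Let
$\langle\cdot\rangle$ denote expectation under the law on
$\{\pm1\}^V$ proportional to $\exp(\frac12\sigma^TJ\sigma)$.

\begin{lemma}\label{lem:ising}
For every protocol and all outputs,
\[
\E\Cov(K_s,K_t|F)\le2\,\E|\langle\sigma_s\sigma_t\rangle|.
\]
\end{lemma}

\begin{IEEEproof}
For $\sigma\in\{\pm1\}^V$, interchange $X_v$ and $\tilde X_v$ at every
$v$ with $\sigma_v=-1$. By (\ref{rect}), both copies remain consistent
with $F$. Their probability under $\pi$ is multiplied by
$\exp\sum_{uv}J_{uv}(\sigma_u\sigma_v-1)$, where the sum is over links.
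Hence drawing $\sigma$ from the Ising law and making these interchanges
resamples the triple within its orbit according to $\pi$. This
operation preserves $\pi$.

Let $\tilde K_s,\tilde K_t$ be the outputs computed from $\tilde X$.
The interchanges multiply
$\Xi=\frac12(K_s-\tilde K_s)(K_t-\tilde K_t)$ by $\sigma_s\sigma_t$.
Therefore
\[
\E\Cov(K_s,K_t|F)=\E\,\Xi=\E\big[\Xi\,\langle\sigma_s\sigma_t\rangle\big],
\]
and $|\Xi|\le2$.
\end{IEEEproof}

\section{The Central Terminal Case}

Consider the rooted tree of depth $L$ in which every non-leaf has
$d\ge2$ children. Each link carries one $\rho$-pair. The root is
terminal $s$, and all the leaves belong to a central terminal $t$. The
\emph{height} of a vertex is its distance to the leaves below it.

\begin{theorem}\label{thm:tree}
In this network the following hold.

i) If $d\rho\le1$, then $\Adv(s,t)\to0$ as $L\to\infty$.

ii) If $d\rho>1$, then $\inf_L\Adv(s,t)>0$. This is attained with
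$K_s$ uniform and independent of $F$.

iii) Suppose that $t$ sends no messages, while the other terminals
interact freely. Then the advantage is at most
$(2\ln2)^{1/2}(d\rho^2)^{L/2}$, and it is bounded away from zero if
$d\rho^2>1$.
\end{theorem}

We begin with the upper bounds. By (\ref{rect}), the law of the
observations given $F=f$ is proportional to a product of nonnegative
terminal factors and the link factors $1+\rho yy'$.

\begin{IEEEproof}[Proof of i)]
We use the uniqueness recursion of the Ising model on a tree (cf.\
\cite{Lyo89}). Fix $f$ and condition also on $X_t$. Summing out
everything below the upper end of a link leaves a factor proportional
to $e^{gy}$, where $y$ is the sample at the upper end. Let $2\omega_h$
be the largest range of $g$, as $X_t$ varies, over the links whose
lower end has height $h$. Then $\omega_0\le\beta$.

At a terminal of height $h\ge1$, let $g_1,\dots,g_d$ be the values on
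the links to its children. Together with the terminal's factor, they
induce a weight $e^{Hy'}$ on its sample $y'$ of the link to its parent.
Either $H$ is identically $+\infty$ or $-\infty$, or each
$\partial H/\partial g_i$ is half the difference of two means of a
sign. In the latter case the range of $H$ is at most $2d\omega_{h-1}$.

On the link to the parent, $g=\vartheta(H)$, where
$\vartheta(x)=\artanh(\rho\tanh x)$. This function is odd and
increasing, and its derivative decreases with $|x|$. Hence
$\omega_h\le\vartheta(d\omega_{h-1})$. For $x>0$ we have
$\vartheta(dx)<d\rho x\le x$, so $\omega_h\to0$ uniformly over
protocols and transcripts.

At the root, the derivative of $\E[K_s|f,X_t]$ in each $g_i$ is a
covariance of two signs. This mean therefore has range at most
$2d\omega_{L-1}$, which bounds $\Cov(K_s,K_t|f)$. Now apply
(\ref{cov}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of iii)]
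Fix $f$; all laws below are conditional on it. Since $t$ is silent, the
leaves are separate sites of a Markov field on the tree. Let $Z_v$
denote the leaf samples below $v$, with $X_v=Z_v$ at a leaf. For the
children $w$ of $v$, the $Z_w$ are conditionally independent given
$X_v$, and $Z_w$ depends on $X_v$ only through $Y_{vw}$. Thus
$I(X_v;Z_v)\le\sum_wI(Y_{vw};Z_w)$.

Next, $Z_w-Y_{wv}-Y_{vw}$ is a Markov chain. For any input law, the
channel from $Y_{wv}$ to $Y_{vw}$ gives a joint law
$p(y,y')\propto\phi(y)\psi(y')(1+\rho yy')$. By Cauchy--Schwarz, the
correlation coefficient of $p$ is at most
\[
\frac{\sqrt{p_{++}p_{--}}-\sqrt{p_{+-}p_{-+}}}
{\sqrt{p_{++}p_{--}}+\sqrt{p_{+-}p_{-+}}}=\rho
\]
(cf.\ \cite{LCV17}). The contraction coefficient of a channel for mutual
information is the supremum over input laws of the squared maximal
correlation \cite{AhlGac76}. It follows that
$I(X_v;Z_v)\le\rho^2\sum_wI(X_w;Z_w)$. Hence
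$I(X_s;X_t|F)\le(d\rho^2)^L\ln2$, and Pinsker's inequality and
(\ref{cov}) give the bound.

For $d\rho^2>1$, the root draws $K_s$, and every non-leaf passes its bit
to each child. The majority of the bits at the leaves has a correlation
with $K_s$ that is bounded away from zero \cite{KesSti66},
\cite{EKPS00}.
\end{IEEEproof}

We now give the protocol for ii). By adding local noise, we may assume
$d\rho>1>d\rho^2$. Set $\epsilon=(1-d\rho^2)/128$ and choose an integer
$\ell$ with $\epsilon(d\rho)^\ell\ge20$. A small $\delta\le\rho^\ell$
will be fixed in Proposition \ref{prop:block}.

Call a height $h\ge1$ \emph{served} if a terminal of that height has a
protocol with the following properties. It uses only the links below
that terminal. It publicly declares success with probability exactly
$2\epsilon$. On success, the terminal shares a secret $\delta$-pair
with $t$. Every height $h\le\ell$ is served: pass a random bit along one
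path, add noise, and declare success by a public coin.

Suppose that $h$ is served, and let $v$ have height $h+\ell$. Below, $w$
ranges over the $d^\ell$ descendants of $v$ at height $h$.

\noindent{\bf Difference Algorithm}:

{\bf Step 1}. Each $w$ runs the protocol for height $h$, with fresh
randomness. Call $w$ \emph{active} if it succeeds.

{\bf Step 2}. Terminal $t$ draws a uniform sign $\xi$ and passes it to
every active $w$ over their $\delta$-pair. Terminal $w$ receives $u_w$.

{\bf Step 3}. Terminal $v$ draws a uniform sign $K$ and sends it down
$\ell$ levels, each terminal passing its bit to each child. Terminal
$w$ receives $z_w$.

{\bf Step 4}. Every active $w$ announces $u_w-z_w\in\{-2,0,2\}$.

{\bf Step 5}. Let $\gamma=\Cov(K,\xi|F)$, which is public. If
$\gamma<4\delta$, declare failure. Otherwise $v$ and $t$ independently
draw signs with respective means
\[
\tfrac12\big(K-\E[K|F]\big),\qquad
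\frac{2\delta}{\gamma}\big(\xi-\E[\xi|F]\big).\quad\Box
\]

Both means lie in $[-1,1]$. Given $F$, the two output signs are uniform
and have correlation $\delta$, so they form a secret $\delta$-pair.

\begin{proposition}\label{prop:block}
There is a $\delta>0$, depending only on $d$ and $\rho$, for which the
algorithm succeeds with probability at least $1/64$.
\end{proposition}

\begin{IEEEproof}
Let $M$ be the set of active $w$ that announce $0$, and let $R$ be the
set of the other active $w$. The law of $(K,\xi)$ given $F$ depends only
on $A=(M,R,z_R)$.

Let $P_0$ be the law obtained when the $u_w$ are replaced by independent
uniform signs. Under $P_0$, each $w$ independently falls in $M$ with
probability $\epsilon$ and in $R$ with probability $\epsilon$. These
sets are independent of $(K,z)$. The true law has density
\[
\prod_{w\in M\cup R}(1+\delta\xi u_w)
=1+\delta\xi\sum_{w\in M\cup R}u_w+O(\delta^2)
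\]
with respect to $P_0$. The error constants here depend only on $d^\ell$.
Under $P_0$, the sign $\xi$ is independent of all the other variables.
Given $A$, the $u_w$ are known on $R$ and equal $z_w$ on $M$. Hence
\begin{equation}
\gamma=\delta G+O(\delta^2),\quad
G=\sum_{w\in M}\Cov_0(K,z_w|z_R). \label{G}
\end{equation}

Fix $M$, $R$ and $w\in M$. Let $K=\zeta_0,\dots,\zeta_\ell=z_w$ be the
bits on the path from $v$ to $w$. Let $m_j$ be the mean of $\zeta_j$
given only those bits of $z_R$ that lie below it; thus $m_\ell=0$.
Given $z_R$, the path is a Markov chain with
\[
\E_0[\zeta_j|\zeta_{j-1}=\pm1,z_R]=\frac{m_j\pm\rho}{1\pm\rho m_j}.
\]
The slopes of these regressions multiply, so
\[
\Cov_0(K,z_w|z_R)=(1-m_0^2)\prod_{j=1}^{\ell}
\frac{\rho(1-m_j^2)}{1-\rho^2m_j^2}.
\]
This lies in $[0,\rho^\ell]$ and is at least
$\rho^\ell(1-\sum_{j<\ell}m_j^2)$.

We bound $\E_0m_j^2$ as in \cite{EKPS00}. Moving up one link multiplies
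a posterior mean by $\rho$. Merging two conditionally independent
symmetric observations with posterior means $m$ and $m'$ gives the mean
$(m+m')/(1+mm')$. Given $|m|$ and $|m'|$, its second moment is
\[
\frac{m^2+m'^2-2m^2m'^2}{1-m^2m'^2}\le m^2+m'^2.
\]
Hence each element of $R$ below $\zeta_j$ contributes at most
$\rho^{2(\ell-j)}$ to $\E_0m_j^2$. Averaging over $R$ gives
\[
\sum_{j<\ell}\E_0[m_j^2\mid w\in M]\le
\sum_{j<\ell}\epsilon(d\rho^2)^{\ell-j}\le\tfrac12 .
\]

Put $\Theta=\epsilon(d\rho)^\ell\ge20$. We have shown that $G\ge0$ and
$\E_0G\ge\Theta/2$. Also
$\E_0G^2\le\rho^{2\ell}\E_0|M|^2\le2\Theta^2$. The Paley--Zygmund
inequality yields $P_0(G\ge5)\ge1/32$. For small $\delta$, the event
$G\ge5$ has true probability at least $1/64$, and by (\ref{G}) it
implies $\gamma\ge4\delta$.
\end{IEEEproof}

Since $2\epsilon\le1/64$, a public coin reduces the success probability
to exactly $2\epsilon$. So $h+\ell$ is served, and by induction so is
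every height. On failure, let $s$ and $t$ output independent uniform
signs. Then $K_s$ is uniform and independent of $F$, and
$\E[K_sK_t]=2\epsilon\delta$ for every $L$. This proves ii).

The constant $2\epsilon\delta$ is small. Still, $s$ and $t$ can collect
the outputs of independent repetitions and apply \cite{Mau93},
\cite{AhlCsi93}. They obtain a positive key rate that does not depend on
$L$, while every other terminal processes one sample per link at a time.

\section{The Sub-group Key Case}

We next bound the advantage of two distant terminals $s$ and $t$ that
are helped by all the others. Suppose that $V\setminus\{t\}$ is
partitioned into \emph{cells}. Two distinct cells are adjacent if a link
joins them. Distances between cells refer to this adjacency.

\begin{theorem}\label{thm:conv}
For every $D\ge1$ there is a $c(D)>0$ with the following property.
Suppose that each cell has at most $N$ terminals and at most $D$
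adjacent cells. Suppose that all links not incident to $t$ are
$\eta$-weak, with $\eta N\le c(D)$. If every cell linked to $t$ is at
distance at least $L$ from the cell of $s$, then
\[
\Adv(s,t)\le16N\,2^{-L}.
\]
\end{theorem}

The number and strength of the links of $t$ are unrestricted. Thus $t$
may be a coalition of all the terminals far from $s$. For terminals in
the plane with a fixed radio range, one can take squares of that side
length as cells, with $D=8$. Theorem \ref{thm:tree} shows that $c(D)$
cannot exceed the order $1/D^2$. In particular, the hypothesis cannot be
replaced by the requirement that $\eta$ times the largest degree in
$V\setminus\{t\}$ be small.

The proof has three steps. We show that the blocks of the matrix $J$ in
(\ref{J}) have small norm outside a very sparse set, whatever the
protocol. We then show that influence decays where these norms are
small. Finally, we combine the two facts.

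Fix a protocol. We use Euclidean and operator norms, and we set
\[
D_1=D+1,\quad\theta=\frac1{4D_1},\quad\alpha=\frac\theta3,\quad
\kappa=\frac{\alpha}{D_1}.
\]
A \emph{block} is a pair $\{a,b\}$ of equal or adjacent cells. It is
\emph{bad} if the submatrix $J_{ab}$ has norm greater than $\kappa$.

\begin{lemma}\label{lem:bad}
Let $c(D)$ be small enough. Consider $k$ blocks, no two of which share a
cell and none of whose cells is linked to $t$. They are all bad with
probability at most $(2D_1)^{-12Nk}$.
\end{lemma}

\begin{IEEEproof}
Let $B$ be the set of terminals in these blocks. At most $2D_1N^2k$
links touch $B$. Let $P$ be the law of $X$, and let $Q$ be obtained from
it by replacing each of these links by the product of its marginals.
Let $\pi_Q$ be the law of $(F,X,\tilde X)$ when the same protocol is run
under $Q$. We keep the definition (\ref{J}) of $J$.

With $\Gamma=dP/dQ$, we have
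\[
\frac{d\pi}{d\pi_Q}=\frac{\Gamma(X)\Gamma(\tilde X)}{\E_Q[\Gamma|F]}.
\]
By the Jensen and Cauchy--Schwarz inequalities,
\begin{align}
\E_{\pi_Q}\Big(\frac{d\pi}{d\pi_Q}\Big)^2
&\le\E_Q\big[\E_Q[\Gamma^2|F]^2\,\E_Q[\Gamma^{-1}|F]^2\big]\nonumber\\
&\le\big(\E_Q\Gamma^8\cdot\E_Q\Gamma^{-4}\big)^{1/2}\nonumber\\
&\le\exp(42D_1\eta N^2k). \label{change}
\end{align}
In the last step, (\ref{weak}) bounds the contribution of each replaced
link to the two moments by $e^{32\eta}$ and $e^{10\eta}$.

Under $Q$, the variables $X_v$ with $v\in B$ are independent of each
other and of the remaining variables. By (\ref{rect}), this stays true
given $F$. Consequently, under $\pi_Q$, replacing $X_v$ by $\tilde X_v$
on any fixed subset of $B$ gives a configuration whose law is again $Q$.

Let $\{a,b\}$ be bad. There are disjoint sets $U\subseteq a$ and
$W\subseteq b$ with $\|J_{UW}\|>\kappa/2$. For $a\ne b$, take $U=a$ and
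$W=b$. For $a=b$, let $U$ be a uniformly random subset of $a$ and let
$W=a\setminus U$. As $J$ has zero diagonal,
$z^TJ_{aa}z=4\,\E[z_U^TJ_{UW}z_W]$. Moreover,
$\|z_U\|\|z_W\|\le\frac12$ for a unit vector $z$, so some choice of $U$
works.

The constants $\E\iota_{uv}$ cancel in (\ref{J}). So $J_{UW}$ is half a
signed sum of four matrices with entries $\iota_{uv}-\E\iota_{uv}$, each
evaluated on one copy in $U$ and one copy in $W$. One of these matrices,
say $T$, has norm greater than $\kappa/4$. Fix $\frac14$-nets of the
unit spheres, each of size at most $9^N$ \cite[Ch.~4]{Ver18}. They
contain vectors $z,z'$ with $z^TTz'>\kappa/8$. Altogether there are at
most $4\cdot2^N81^N\le e^{7N}$ choices of $(U,W,T,z,z')$ per block.

Fix such a choice for each of the $k$ blocks. All $k$ sums $z^TTz'$ are
then evaluated on one configuration of law $Q$, and they involve
disjoint sets of links. They are therefore independent. By (\ref{weak}),
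each exceeds $\kappa/8$ with probability at most
$\exp(-\kappa^2/(128\eta))$.

Write $c=c(D)$. By a union bound, (\ref{change}) and Cauchy--Schwarz,
the square of the probability in the lemma is at most
\[
\exp\Big(Nk\Big[42D_1c+7-\frac{\kappa^2}{128c}\Big]\Big).
\]
For small $c$, the bracket is less than $-24\ln(2D_1)$.
\end{IEEEproof}

The next lemma is deterministic. It uses the Gaussian decomposition of
Bauerschmidt and Bodineau \cite{BauBod19}.

\begin{lemma}\label{lem:decay}
Let $I$ be a set of cells containing no bad block. Let $m(h)$ be the
mean of the law proportional to
$\exp(\frac12\sigma^TJ_{II}\sigma+h^T\sigma)$ on the spins of $I$.
Suppose that $h=h'$ on all cells at distance less than $j$ from
$a\in I$. Then
\[
\|m_a(h)-m_a(h')\|\le\frac{\theta^j}{1-\theta}\max_{b\in I}\|h_b-h'_b\|.
\]
\end{lemma}

\begin{IEEEproof}
Every block row satisfies $\sum_b\|J_{ab}\|\le\alpha$, so
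$\|J_{II}\|\le\alpha$. Thus $\Sigma=J_{II}+2\alpha\,\mathrm{Id}$ is
positive definite, and $\sum_b\|\Sigma_{ab}\|\le\theta$.

Consider the joint density of $\sigma$ and a real vector $\phi$
proportional to
\[
\exp\big(-\tfrac12\phi^T\Sigma^{-1}\phi+(\phi+h)^T\sigma\big).
\]
Its $\sigma$-marginal is the law in the lemma, so
$m(h)=\E\tanh(\phi+h)$, coordinate-wise. Its $\phi$-marginal is
stationary for the Langevin diffusion
\[
d\phi=\big[-\phi+\Sigma\tanh(\phi+h)\big]d\tau+\sqrt{2\Sigma}\,dB_\tau .
\]

Run stationary solutions $\phi$ and $\phi'$, for $h$ and $h'$, with the
same Brownian motion. Then
\[
\frac{d(\phi-\phi')}{d\tau}=-(\phi-\phi')+
\Sigma\big[\tanh(\phi+h)-\tanh(\phi'+h')\big].
\]
The forcing term is bounded, so
$u_b=\limsup_{\tau\to\infty}\|(\phi+h-\phi'-h')_b\|$ is finite. Since
$\tanh$ is $1$-Lipschitz, solving this linear equation gives
\[
u_b\le\|h_b-h'_b\|+\sum_{b'}\|\Sigma_{bb'}\|\,u_{b'} .
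\]
Iterate, using that $\Sigma$ connects only equal or adjacent cells. This
gives $u_a\le\sum_{i\ge j}\theta^i\max_b\|h_b-h'_b\|$ almost surely.
Finally, $\|m_a(h)-m_a(h')\|$ is at most
$\E\|(\tanh(\phi+h)-\tanh(\phi'+h'))_a\|$ at every time. The integrand
is bounded, so the reverse Fatou lemma completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
We may assume $L\ge1$. We use a recursion in the manner of \cite{GMP05}.
Put $r=\lceil\log_2(4N)\rceil$ and $\epsilon_0=N\theta^r$, so that
\[
2\le r\le3N,\qquad 4N\le2^r<8N.
\]

Fix $J$. For a set $\Lambda$ of cells and a cell $b\notin\Lambda$,
consider two assignments of spins to all cells outside $\Lambda$ that
differ only on $b$. Let $\varphi(\Lambda,b)$ be the largest total
variation distance between the two resulting conditional laws of
$\sigma_t$.

Let $b_0$ be the cell of $s$, and let $\Lambda_0$ consist of all other
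cells. By spin-flip symmetry, $|\langle\sigma_s\sigma_t\rangle|$ is the
distance between the laws of $\sigma_t$ given $\sigma_s=1$ and given
$\sigma_s=-1$. Each is a mixture over assignments on $b_0$. Hence
$|\langle\sigma_s\sigma_t\rangle|\le\varphi(\Lambda_0,b_0)$.

\emph{One step.} Suppose that no cell within distance $r$ of $b$ is
linked to $t$. Let $I$ and $S$ consist of the cells of $\Lambda$ whose
distance from $b$ is less than $r$ and exactly $r$, respectively. Put
$\Lambda'=\Lambda\setminus(I\cup S)$. Call the step \emph{bad} if
$I\cup S\cup\{b\}$ contains a bad block. We claim that
\begin{equation}
\varphi(\Lambda,b)\le(\epsilon_0+\mathbf 1_{\rm bad})
\sum_{b'\in S}\varphi(\Lambda',b'). \label{step}
\end{equation}

Given the spins on $S$ and on the other assigned cells, the law of
$\sigma_t$ does not depend on the spins on $I\cup\{b\}$. Changing the
spins on $S$ one cell at a time changes this law by at most the sum in
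(\ref{step}). It therefore suffices to show that, at a step that is not
bad, changing the assignment on $b$ from $x$ to $x'$ moves the law of
the spins on $S$ by at most $\epsilon_0$.

That law is proportional to $Z(x,y)\psi(y)$. Here $y$ is the
configuration on $S$, $Z$ is the partition function of $I$, and $\psi$
does not depend on $x$. Changing $x$ to $x'$ adds a field $g$ on the
cells adjacent to $b$, with $\sum_a\|g_a\|\le2\alpha\sqrt N$. Changing
$y$ to $y'$ adds a field on the cells at distance $r-1$ from $b$, of
norm at most $2\alpha\sqrt N$ on each.

Now $\ln[Z(x',y)/Z(x,y)]=\int_0^1g^Tm(h+\lambda g)\,d\lambda$, where $h$
is the field on $I$ for $(x,y)$. By Lemma \ref{lem:decay}, this
logarithm varies with $y$ by at most
\[
\frac{4\alpha^2N\theta^{r-2}}{1-\theta}\le N\theta^r=\epsilon_0 .
\]
One law on $S$ is thus at least $e^{-\epsilon_0}$ times the other. This
proves (\ref{step}).

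\emph{Iteration.} Apply (\ref{step}) $k=\lceil L/r\rceil-1$ times,
starting from $(\Lambda_0,b_0)$, and then use $\varphi\le1$. All cells
that occur are within distance $kr<L$ of $b_0$, so none is linked to
$t$. We obtain a sum over at most $D_1^{rk}$ sequences $b_1,\dots,b_k$,
which do not depend on $J$. Each contributes
$\prod_{i<k}(\epsilon_0+\mathbf 1_i)$, where $\mathbf 1_i$ indicates
that step $i$ is bad.

For a fixed sequence, the sets $I_i\cup S_i$ are disjoint, and
$b_i\in S_{i-1}$ for $i\ge1$. Steps of equal parity therefore share no
cell. Each step contains at most $D_1^{r+1}$ blocks. By Lemma
\ref{lem:bad}, any $j$ steps of equal parity are all bad with
probability at most $q^j$, where
\[
q=D_1^{r+1}(2D_1)^{-12N}\le\theta^{2r}\le\epsilon_0^2 .
\]
Apply Cauchy--Schwarz to the even and odd steps, and use
$(\epsilon_0+\mathbf 1_i)^2\le2\epsilon_0^2+2\cdot\mathbf 1_i$. The
expected contribution of a sequence is then at most
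$(2\epsilon_0^2+2q)^{k/2}\le(2\epsilon_0)^k$. Consequently,
\[
\E|\langle\sigma_s\sigma_t\rangle|\le(2N4^{-r})^k\le2^{-rk}
\le8N\,2^{-L}.
\]
Lemma \ref{lem:ising} and (\ref{cov}) complete the proof.
\end{IEEEproof}

\section{The Group Key Case}

In the \emph{grid network}, cells of $N$ terminals are placed at the
sites of a finite square grid. Two terminals are linked if they lie in
the same cell or in neighboring cells. Each link carries $n$ independent
$\rho$-pairs. Put
\[
\lambda=n\rho^2N.
\]

We first record the one-shot form of the cut bound in \cite{YeRez07}.
Each link carries at most $n\rho^2$ bits, and each terminal has fewer
than $5N$ links. Public discussion does not increase the conditional
mutual information across a cut \cite{Mau93}, \cite{AhlCsi93}. Consider
a uniform key, independent of $F$, that one terminal computes and
another recovers with probability at least $1-\epsilon$. By Fano's
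inequality, it has at most $(5\lambda+1)/(1-\epsilon)$ bits.

\begin{theorem}\label{thm:grid}
For every $\epsilon>0$ there is a $C$ such that the following holds in
every grid network with $\lambda\ge C$. There is a protocol that
generates a key of at least $\lambda/C$ bits, exactly uniform and
independent of $F$. Each terminal recovers this key with probability at
least $1-\epsilon$.
\end{theorem}

The protocol reduces key generation to a synchronization problem, which
is solved by standard estimates (cf.\ \cite{AMMSS18}). Fix a terminal
$o$ and a large constant $\mu$, and let $k=\lfloor\lambda/\mu\rfloor\ge1$.

\noindent{\bf Group Key Algorithm}:

{\bf Step 1}. Publicly assign every $\rho$-pair to one of $k$ runs,
independently and uniformly. Carry out Steps 2--4 for each run.

{\bf Step 2}. Every terminal $v$ draws a uniform sign $x_v$ and
announces its product with each of its samples in the run. For each
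$\rho$-pair, multiply the two announcements. Let $W_{uv}$ be the sum of
these products on the link $uv$.

{\bf Step 3}. In each cell, publicly choose signs $\tau_v$ that maximize
$\sum W_{uv}\tau_u\tau_v$ over the links within the cell. Break ties
uniformly at random. For neighboring cells $a,b$, let $U_{ab}$ be the
sign of $\sum_{u\in a,v\in b}W_{uv}\tau_u\tau_v$, taking $+1$ at zero.

{\bf Step 4}. Publicly choose signs $\hat g_a$ that maximize
$\sum U_{ab}\hat g_a\hat g_b$. If $v\in a$ and $o\in b$, terminal $v$
estimates $x_o$ by $x_v\tau_v\tau_o\hat g_a\hat g_b$.

{\bf Step 5}. Take a binary linear code of length $k$, dimension at
least $k/2$ and minimum distance at least $k/50$. It exists by the
Gilbert--Varshamov bound. Terminal $o$ announces the syndrome of its $k$
signs, and the other terminals correct their estimates. The key is the
position of this string within its coset. $\hfill\Box$

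\begin{IEEEproof}[Proof of Theorem \ref{thm:grid}]
Negating all signs $x_v$ and all samples of one run preserves both their
law and the announcements. Hence the $k$ signs of $o$ are uniform and
independent of the discussion in Steps 1--4. The key is then uniform and
independent of $F$. Its length is at least $k/2\ge\lambda/(4\mu)$.

Fix $0<\epsilon'\le1/8$. We show that, for large $\mu$, each estimate in
Step 4 is wrong with probability at most $5\epsilon'$.

In a given run, $W_{uv}=x_ux_vZ_{uv}$. The $Z_{uv}$ are independent of
each other and of the signs $x_v$. For $|\vartheta|\le1$ they satisfy
$\E e^{-\vartheta Z_{uv}}\le\exp(\frac nk(\vartheta^2-\vartheta\rho))$.
Take $p$ links and fixed signs $e_{uv}$ whose sum is at least $\nu p$,
where $0<\nu\le1$. Chernoff's bound with $\vartheta=\nu\rho/2$ gives
\begin{equation}
\Pr\Big\{\sum e_{uv}Z_{uv}\le0\Big\}\le e^{-\nu^2\mu p/(4N)}.
\label{chern}
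\end{equation}

In cell $a$, let $g_a$ be a sign for which $\tau_v=g_ax_v$ holds for at
least half of the terminals. Call the remaining terminals \emph{wrong}.
Call the cell \emph{faulty} if more than $\epsilon'N$ are wrong. If a
given set of $j\le N/2$ terminals is the wrong set, optimality of $\tau$
forces $\sum Z_{uv}\le0$ over the $j(N-j)$ links joining it to the rest
of the cell. By (\ref{chern}), a cell is faulty with probability at most
$2^Ne^{-\mu\epsilon'N/8}$. For any $\zeta\in(0,\epsilon']$, this is at
most $\zeta$ for all $N$ once $\mu$ is large. By symmetry within a cell,
a given terminal is wrong with probability at most $\epsilon'+\zeta$.

Call a grid edge $ab$ \emph{erroneous} if $U_{ab}\ne g_ag_b$. Condition
on the data within the two cells, and suppose that neither is faulty.
The signs $e_{uv}=g_ag_bx_ux_v\tau_u\tau_v$ sum to at least
$(1-2\epsilon')^2N^2\ge N^2/2$. By (\ref{chern}), the edge is erroneous
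with conditional probability at most $e^{-\mu N/16}$, which is at most
$\zeta$ for large $\mu$. Its total error probability is thus at most
$3\zeta$.

Errors on vertex-disjoint grid edges are independent, and the grid edges
split into four matchings. So at least half of $j$ given edges are
erroneous with probability at most $2^j(3\zeta)^{j/8}$.

Suppose that $\hat g_a\hat g_b\ne g_ag_b$ for two given cells $a,b$. The
boundary of $\{a':\hat g_{a'}=g_{a'}\}$ then contains a minimal cut
separating $a$ from $b$. Negating $\hat g$ on one side of this cut cannot
increase the objective, so at least half of its edges are erroneous.

A minimal cut with $j$ edges is a path or circuit of the dual lattice.
Either $j$ is at least the side length of the grid, or some row and some
column are uncut and one side of the cut spans at most $j$ rows and $j$
columns. In both cases the cut passes within distance $O(j)$ of $a$ or
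$b$. There are therefore at most $C_0^j$ such cuts, with $C_0$ an
absolute constant. Hence
\[
\Pr\{\hat g_a\hat g_b\ne g_ag_b\}\le
\sum_{j\ge1}(2C_0)^j(3\zeta)^{j/8}\le\epsilon'
\]
for small $\zeta$. The estimate of $v$ is correct unless this event
occurs or one of $v,o$ is wrong. This proves the bound $5\epsilon'$.

By Markov's inequality, a given terminal makes fewer than $k/100$ errors
with probability at least $1-500\epsilon'$. Step 5 corrects them. Take
$\epsilon'\le\epsilon/500$ and $C=4\mu$.
\end{IEEEproof}

For $\lambda\le1/4$ we have $\rho\le1/2$, so the links are
$2n\rho^2$-weak. Theorems \ref{thm:conv} and \ref{thm:grid} and the cut
bound above give the following.

\begin{corollary}
There is an absolute constant $c>0$, and for each $0<\epsilon<1/2$ a
constant $C$, such that in every grid network with at least two
terminals:

i) if $\lambda\le c$, then $\Adv(s,t)\le32N2^{-\Delta}$ for any two
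terminals whose cells are at grid distance $\Delta$;

ii) if $\lambda\ge C$, then the longest perfectly secret key that one
terminal computes and each of the others recovers with probability at
least $1-\epsilon$ has between $\lambda/C$ and $C\lambda$ bits.
\end{corollary}

A reliable key on a single link needs $n\rho^2$ to be bounded below by a
constant. The grid network needs this only of $n\rho^2N$.

Two questions remain open. One is the exact constant in the threshold of
the grid network as $N\to\infty$, and in particular whether interaction
lowers it. The other is the extension of Theorem \ref{thm:conv} to
unquantized Gaussian observations, whose information density does not
satisfy (\ref{weak}).

\end{document}
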